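\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\mathop{\mathrm{Re}}}
\newcommand{\im}{\mathop{\mathrm{Im}}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\Z}{\mathsf{Z}}

\begin{document}

\title{Maximum-entropy approach to resonances and energy dependence in
quantum chaotic scattering with broken time-reversal invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that the energy-dependent scattering matrix of random matrix theory,
for broken time-reversal invariance, is singled out by a maximum-entropy
principle. Our entropy is the Shannon entropy rate of the spectral determinant
of the resonances, sampled once per mean spacing, plus the conditional entropy
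of the decay amplitudes. It contains no interaction between resonances. We
consider all stationary ergodic, unitary and causal $M\times M$ scattering
matrices with simple resonances of a given density and with a given optical
matrix, the transmission coefficients lying strictly between $0$ and $1$. The
random matrix process is the only maximizer in this class, and the entropy
deficit controls the deviation of every bounded local statistic of the
resonances. It also follows that this process is an ordered product of
Breit--Wigner factors, whose poles form the determinantal process of Fyodorov
and Khoruzhenko and whose amplitudes are independent given the poles.
\end{abstract}

\maketitle

Statistical theories of chaotic scattering are traditionally built in one of
two ways, see the reviews \cite{FS,MB}. In the Hamiltonian approach \cite{VWZ}
the closed system is replaced by a large random matrix $H$, which is then
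coupled to $M$ channels. In the information-theoretic approach \cite{MPS}
nothing is said about the interior of the scatterer. One regards the scattering
matrix $S(E)$ as a stationary random function of the energy and imposes
unitarity, causality and ergodicity. One then fixes its average $\bar S$, the
optical matrix, and maximizes the entropy of the value of $S$ at a single
energy. The outcome is the Poisson kernel.

The variation of $S$ with energy is governed by its poles, the resonances. In
the Hamiltonian approach these are the eigenvalues of
$\mathcal H_{\rm eff}=H-i\pi WW^\dagger$, where $W$ has $M$ columns. For $H$
from the Gaussian Unitary Ensemble (GUE), Fyodorov and Khoruzhenko \cite{FK}
calculated all their correlation functions. In the limit of large matrices they
found determinants of a kernel that depends on the coupling only through the
numbers $g_m=2/T_m-1$. Here the transmission coefficients $T_m$ are the
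eigenvalues of $T=1-\bar S^\dagger\bar S$. Thus the answer involves only the
mean spacing and the input of the information-theoretic approach, which suggests
that it should have a derivation of that kind.

The closest known facts are the following. (i) At a single energy the two
approaches agree \cite{Brouwer}. For ideal leads the unitary invariance of this
one-energy law extends to the whole function $S(E)$ \cite{BFB}. (ii) The
Gaussian ensembles maximize the entropy of the matrix $H$ at fixed variance
\cite{Balian}. Their bulk level statistics is the unique minimizer of a free
energy, the sum of an entropy term and a logarithmic pair energy \cite{LS,EHL}.
It has recently been characterized by the corresponding equilibrium and loop
equations as well \cite{Assiotis,CL,BH}. (iii) For polynomials of finite degree
the Jacobian from the zeros to the coefficients is a Vandermonde determinant,
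which links random polynomials to the circular ensembles \cite{FMS}.

None of these results is an entropy principle for the function $S(E)$. In
particular, the statements in (ii) presuppose either the matrix $H$ or the
repulsion of its levels. As far as we know, the information-theoretic approach
has produced neither the joint law of $S$ at different energies nor the
correlations of resonances.

In this paper we supply such a principle for any finite $M$, when time-reversal
invariance is not imposed and $0<T_m<1$. We propose an entropy per unit energy
for ergodic scattering matrices with simple resonances. We then prove that, at a
given resonance density and optical matrix, the random matrix process is its
only maximizer. The main step bounds this entropy by a Gram determinant, which a
linear filter turns into the correlation function of \cite{FK}. A concentration
inequality then gives the sharp upper bound together with uniqueness. Finally we
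show, using truncated unitary matrices, that random matrix theory attains the
bound. The calculation of \cite{FK} is not assumed; its result is recovered at
the end.

We consider random $M\times M$ matrix functions $S(z)$ that are meromorphic in
$\mathbb C$, unitary on the real axis, and holomorphic and contractive in the
upper half-plane. We work with the zeros $z_j=E_j+iy_j$, $y_j>0$, of $\det S$,
which are the complex conjugates of the poles. They are ordered by $E_j$, and by
$y_j$ in case of a tie. We call $S$ \emph{admissible} if
\begin{itemize}
\item its law is stationary and ergodic under real translations of $z$;
\item the zeros are simple, and the mean number of $E_j$ in a unit interval is
one;
\item all singular values of $\bar S=\E S(0)$ lie in $(0,1)$.
\end{itemize}
Multiplying $S$ on both sides by constant unitary matrices will not affect the
entropy. We therefore take
\begin{equation}\label{opt}
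\bar S=e^{-2\pi\Gamma},\qquad \Gamma=\diag(\Gamma_1,\dots,\Gamma_M)>0 .
\end{equation}
The Poisson integral formula and the ergodic theorem give $S(i\tau)\to\bar S$
almost surely as $\tau\to\infty$. Since $\det\bar S\ne0$, the function $\det S$
has no factor $e^{icz}$ with $c>0$, and so it is a Blaschke product.

By Potapov's factorization \cite{Potapov}, known in nuclear physics as the
product representation \cite{Simonius}, for every bounded interval $I$ we have
\begin{equation}\label{fact}
S=S_-\,\Pi_I\,S_+,\qquad
\Pi_I(z)=\prod_{E_j\in I}^{\longrightarrow}
\Big(1-\frac{2i\,a_ja_j^\dagger}{z-\bar z_j}\Big),\qquad
a_j\in\mathbb C^M,\quad |a_j|^2=y_j .
\end{equation}
Here $S_-$ and $S_+$ are inner functions carrying the zeros to the left and to
the right of $I$. The range of $S_-$ in the vector Hardy space consists of those
$f$ for which $x^\dagger f(z_j)=0$ whenever $E_j$ is to the left of $I$ and
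$x^\dagger S(z_j)=0$. This fixes $S_-$ up to a constant unitary factor on the
right. Consequently the amplitudes $a_j$ can be chosen consistently for all $I$.
They are unique up to individual phases and one common rotation $a_j\to Ua_j$.
We take the phases and $U\in U(M)$ independent and uniform. The result is a
stationary point process $\{(E_j,a_j)\}$, which we call the \emph{data} of $S$.
Its law is denoted by $\PP$.

We now define the entropy. The zeros determine a spectral determinant $D(z)$,
the Hadamard product of genus one, up to a factor $e^{c+c'z}$. It plays the role
of $\det(z-\mathcal H_{\rm eff}^\dagger)$. Following Shannon's treatment of
band-limited signals \cite{Shannon}, we sample it at the Nyquist rate, that is,
once per zero. Fix any $b>0$. The unknown factor drops out of
\begin{equation}\label{X}
X_k=\ln\frac{D(k+1-ib)\,D(k-1-ib)}{D(k-ib)^2}=\sum_j\varphi(k-ib-z_j),
\qquad \varphi(t)=\ln(1-t^{-2}),\quad k\in\mathbb Z .
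\end{equation}
The sum, with the principal branch, serves as the definition. For
$\im t\le-b/2$ the functions $\varphi,\varphi',\varphi''$ are bounded by
$C(1+|\re t|)^{-2}$. Hence $(X_k)$ is a stationary complex sequence with
$\E|X_k|<\infty$. Let $h(\cdot)$ denote differential entropy, equal to $-\infty$
when there is no density, and put
\[
h_D=\lim_{L\to\infty}L^{-1}h(X_1,\dots,X_L).
\]

Given the zeros, what remains random in (\ref{fact}) is the direction $u_j$ of
each $a_j$. We measure amplitudes by the flat measure
\[
da=\pi^{-M}d^{2M}a=\frac{y^{M-1}}{(M-1)!}\,dy\,du ,
\]
where $du$ is the uniform probability measure. Let $d(\ell)$ be the mean
relative entropy, with respect to $\prod du_j$, of the directions with
$0\le E_j<\ell$ conditioned on the zeros with $0\le E_j<\ell$. This function is
superadditive, so $d=\lim d(\ell)/\ell=\sup d(\ell)/\ell$ exists. The
conditional entropy of the amplitudes per unit energy is $\Lambda-d$, and the
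total entropy is
\begin{equation}\label{ent}
\hh[S]=h_D+\Lambda-d,\qquad
\Lambda=\E\sum_{0\le E_j<1}\ln\frac{y_j^{M-1}}{(M-1)!} .
\end{equation}
We shall see that the mean width is finite, so that $\hh[S]\in[-\infty,\infty)$.
For one channel, $\hh[S]$ is simply $h_D$.

Two particular processes enter the result. The first is the random matrix
process, the standard bulk limit of the GUE model:
\begin{equation}\label{RM}
S^{\rm RM}=\frac{\gamma^{1/2}\mathcal K\gamma^{1/2}-i\pi}
{\gamma^{1/2}\mathcal K\gamma^{1/2}+i\pi},\qquad
\mathcal K(z)=\lim_{L\to\infty}\sum_{|\lambda_j|\le L}
\frac{w_jw_j^\dagger}{\lambda_j-z},\qquad
\gamma=\frac{1+\bar S}{1-\bar S}.
\end{equation}
The $\lambda_j$ form the sine-kernel process of unit density, and the $w_j$ are
independent standard complex Gaussian vectors, independent of the $\lambda_j$;
see \cite{AW} for such sums. This process is stationary and ergodic. Its optical
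matrix is $\bar S$, because $\mathcal K(i\tau)\to i\pi$.

To define the second process, write $\langle\cdot\rangle$ for the average over
$s\in[0,2\pi]$ and set
\begin{equation}\label{kern}
K_\psi(z,z')=\big\langle\psi(s)\,e^{is(z-\bar z')}\big\rangle,\qquad
\alpha=2\pi(T^{-1}-1),\qquad G(s)=\det\,[2(\alpha+s)] .
\end{equation}
Let $\QQ$ be the point process on $\mathbb R\times\mathbb C^M$ whose correlation
functions with respect to $dE\,da$ are
\begin{equation}\label{R}
R_n=\det\big[K_G(z_j,z_k)\big]_{j,k=1}^n\;
\prod_{j=1}^ne^{-2a_j^\dagger\alpha a_j},\qquad z_j=E_j+i|a_j|^2 .
\end{equation}
Since $\int e^{-2a^\dagger(\alpha+s)a}da=1/G(s)$, Plancherel's theorem shows
that $e^{-a^\dagger\alpha a}K_G(z,z')e^{-a'^\dagger\alpha a'}$ is the kernel of
an orthogonal projection. Thus $\QQ$ exists and is a stationary determinantal
process \cite{HKPV}. It has unit density, and the mean of $\sum a_ja_j^\dagger$
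over a unit interval is $\langle[2(\alpha+s)]^{-1}\rangle=\Gamma$.

Our result consists of three statements.

\emph{(a) Every admissible $S$ with optical matrix (\ref{opt}) satisfies}
\begin{equation}\label{main}
\hh[S]\le\hh_*:=\ln\det T+M\ln\frac{e}{4\pi}+2\ln2\pi-2\pi b .
\end{equation}
\emph{The process $S^{\rm RM}$ is admissible, and equality holds if and only if
$S$ has the law of $S^{\rm RM}$.}

\emph{(b) Let $f\in[0,1]$ be a measurable function of the data with
$0\le E_j<r$, where $r\ge1$, that is invariant under the phases and the common
rotation of the amplitudes. Then, for every such $S$,}
\begin{equation}\label{stab}
\hh[S]\le\hh_*-\frac{(\E_\PP f-\E_\QQ f)^2}{96\,r^2}.
\end{equation}

\emph{(c) If $\{(E_j,a_j)\}$ has the law $\QQ$, then the limit}
\begin{equation}\label{prod}
\widehat S(z)=\lim_{L\to\infty}L^{2i\Gamma}\,\Pi_{[-L,L)}(z)\,L^{-2i\Gamma}
\end{equation}
\emph{exists almost surely, locally uniformly in $\im z\ge0$, and has the law of
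$S^{\rm RM}$.}

We begin the proof by expressing the constraint (\ref{opt}) through the data.
The modulus of a Blaschke factor gives
\begin{equation}\label{Bl}
\sum_j\frac{2\tau y_j}{E_j^2+(\tau+y_j)^2}\le-\ln|\det S(i\tau)|
\le\sum_j\frac{2\tau y_j}{E_j^2},
\end{equation}
and the same holds for $S_\pm$ with their own zeros. By the left inequality,
$\tau^{-1}\sum_{|E_j|,\,y_j\le\tau}y_j$ stays bounded as $\tau\to\infty$. The
ergodic theorem, applied to truncated widths, then shows that the mean width is
finite. Hence the averages of $\sum a_ja_j^\dagger$ over $[0,L)$ and over
$[-L,0)$ tend almost surely to a common translation-invariant limit $\Gamma'$.
In particular $y_j=o(|E_j|)$.

Take $I=[-p\tau,p\tau)$ in (\ref{fact}) and cut it into $k$ equal pieces. As
$\tau\to\infty$, the product over the piece situated at $x\tau$, evaluated at
$i\tau$, equals $1-2i\Gamma'(2p/k)/(i-x)+O(k^{-2})+o(1)$. Letting $k\to\infty$
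afterwards, we obtain
\begin{equation}\label{scal}
\Pi_{[-p\tau,p\tau)}(i\tau)\longrightarrow
\exp\Big(-2i\Gamma'\int_{-p}^p\frac{dx}{i-x}\Big)=e^{-4\Gamma'\arctan p}.
\end{equation}
By the right inequality in (\ref{Bl}), $-\ln|\det S_\pm(i\tau)|=O(1/p)$. The
contractions $S_\pm(i\tau)$ are therefore within $O(1/p)$ of unitary matrices.
Letting $p\to\infty$ and comparing singular values, we find
\begin{equation}\label{MS}
\Gamma'=U_0\Gamma U_0^\dagger
\end{equation}
for a unitary $U_0$, which we choose as a measurable function of $\Gamma'$. The
trace of (\ref{MS}) is the Moldauer--Simonius relation \cite{Moldauer,Simonius}.
The argument applied to the scalar function $\det S$ gives this trace relation
for any finite density of zeros, simple or not.

The next step is the main one. For a positive integer $\ell$, let $\Z$ be the
ordered list of zeros with $0\le E_j<\ell$. It is a random point of the disjoint
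union of the spaces $\mathbb C^n$, each carrying Lebesgue measure. We claim that
\begin{equation}\label{key}
\ell\,\big[h_D+\langle\ln(G/\omega)\rangle\big]\le h(\Z)+\E\ln\det K_G(\Z),
\qquad \omega(s)=4\pi^2(2-2\cos s)^2e^{-2bs},
\end{equation}
where $K_G(\Z)$ is the matrix appearing in (\ref{R}). The proof uses only
stationarity, unit mean density and finite mean width; in particular it allows
multiple zeros.

We need a standard property of entropy. Relative entropy is lower semicontinuous
in both arguments under convergence in law. Hence $h$ is upper semicontinuous
along a convergent sequence whenever $\ln q$ is uniformly integrable along it,
for some fixed continuous probability density $q>0$.

Let $p(\xi)=\sum_mp_m\xi^m$ be a polynomial without zeros in the closed unit
disc, and put $X'_k=\sum_mp_mX_{k-m}$. This change of variables is triangular.
The entropy rate $h'$ of $X'$ therefore satisfies
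\begin{equation}\label{filter}
h'\ge h_D+\ln|p_0|^2=h_D+\langle\ln|p(e^{is})|^2\rangle .
\end{equation}
Use $1/t=i\int_0^\infty e^{-ist}ds$ for $\im t<0$, and fold the integral onto
$[0,2\pi]$. This gives
\[
J_{kj}:=\frac{\partial X'_k}{\partial z_j}
=\frac{i}{c_j}\int_0^{2\pi}p(e^{is})\,(2-2\cos s)\,e^{is(z_j+ib)}e^{-isk}\,ds,
\qquad c_j=1-e^{2\pi i(z_j+ib)} .
\]
By Parseval's identity the Gram matrix of the columns of $J$ is
\begin{equation}\label{gram}
\mathcal G_{jj'}=\sum_{k\in\mathbb Z}J_{kj}\bar J_{kj'}
=\frac{K_{|p|^2\omega}(z_j,z_{j'})}{c_j\bar c_{j'}} .
\end{equation}
We are going to show that
\begin{equation}\label{jac}
\ell h'\le h(\Z)+\E\ln\det\mathcal G(\Z).
\end{equation}

Let $L$ be a multiple of $\ell$ and write $X'=(X'_1,\dots,X'_L)$. Fix small
$\kappa,\delta>0$ with $\sqrt\delta<b/2$. Replace each zero with $0\le E_j<L$ by
$\tilde z_j=z_j+\delta\eta_j$, where the $\eta_j$ are independent standard
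complex Gaussians conditioned on $|\eta_j|\le\delta^{-1/2}$. Each perturbed
point keeps its label and its assignment to one of the $L/\ell$ blocks of length
$\ell$. Let $\tilde\Z$ be the perturbed first block, and $\mathcal Z$ the
collection of all perturbed blocks. The noise is independent of $S$ and
independent from block to block. So the mutual information obeys
\begin{equation}\label{info}
I(X';\mathcal Z)\le\frac L\ell\,h(\tilde\Z)-L\big[h(\eta_1)+\ln\delta^2\big].
\end{equation}

To bound $h(X'|\mathcal Z)$, let $\tilde X'$ and $\tilde J$ be the vector $X'$
and its Jacobian, with rows $1\le k\le L$, computed from the perturbed points
alone. Define the remainder $\varrho$ by
\[
X'=\tilde X'-\delta\tilde J\eta+\varrho .
\]
It consists of the second-order Taylor terms and of the contribution of the
zeros outside the window. The decay of $\varphi$ and $\varphi''$ gives
$L^{-1}\sum_k\E|\varrho_k|\le C(\delta^2+L^{-1}\ln L)$.

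Round each $\varrho_k$ to the nearest point $[\varrho_k]$ of the square lattice
of mesh $\delta\kappa$. A random element of $\mathbb Z^2$ with mean length at
most $t$ has entropy at most $\vartheta(t)$, for a concave increasing function
$\vartheta$ with $\vartheta(0+)=0$. Thus the discrete entropy of $[\varrho]$ is
at most $L\epsilon$, where
$\epsilon=\vartheta\big(C(\delta^2+L^{-1}\ln L)/\delta\kappa\big)$.

Put $V=X'-\tilde X'-[\varrho]$. Since
$\|(\tilde J\tilde J^\dagger+\kappa)^{-1/2}\tilde J\|\le1$, we have
\[
\big\|(\tilde J\tilde J^\dagger+\kappa)^{-1/2}V\big\|
\le\delta\big(\|\eta\|+\sqrt{\kappa L}\,\big),\qquad \E\|\eta\|^2\le L .
\]
Compare the conditional law of $V$ with the complex Gaussian of covariance
$\delta^2(\tilde J\tilde J^\dagger+\kappa)$, which is a function of
$\mathcal Z$. This yields
\begin{equation}\label{cond}
h(X'|\mathcal Z)\le L\epsilon+h(V|\mathcal Z)
\le L\big[\epsilon+\ln\pi\delta^2+(1+\sqrt\kappa)^2\big]
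+\E\ln\det(\tilde J\tilde J^\dagger+\kappa).
\end{equation}
The mean number of columns of $\tilde J$ equals its number $L$ of rows. Hence
the last term equals $\E\ln\det(\tilde J^\dagger\tilde J+\kappa)$. This is where
sampling at exactly the Nyquist rate is needed. Extend the rows to all
$k\in\mathbb Z$ and apply Fischer's inequality to the blocks. The term is then
at most $(L/\ell)\,\E\ln\det(\mathcal G(\tilde\Z)+\kappa)$.

Now $h(X')$ is bounded by the sum of (\ref{info}) and (\ref{cond}), in which
$\ln\delta^2$ cancels. Divide by $L$, let $L\to\infty$, and then let
$\delta\to0$. In this limit $\epsilon\to0$ and $h(\eta_1)\to\ln\pi e$. Also
$\limsup h(\tilde\Z)\le h(\Z)$, by semicontinuity with
$q\propto\exp(-2n-\sum|z_j|)$. The logarithm of the determinant is bounded in
modulus by $C_\kappa n$, so its mean converges. We obtain
\[
\ell h'\le h(\Z)+\E\ln\det(\mathcal G(\Z)+\kappa)+\ell(2\sqrt\kappa+\kappa),
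\]
and (\ref{jac}) follows by monotone convergence as $\kappa\to0$.

The factors $c_j$ in (\ref{gram}) do not contribute to (\ref{jac}), because
$\ln|c_j|$ has zero average over a unit interval of $E_j$. If moreover
$|p|^2\omega\le G$, then $\det K_{|p|^2\omega}\le\det K_G$. For every constant
$C$ the function $\min(G/\omega,C)$ is positive and continuous on the circle. By
the Fej\'er--Riesz theorem it is a uniform limit from below of functions $|p|^2$
of the allowed kind. Thus $\langle\ln|p|^2\rangle$ can be taken arbitrarily
close to $\langle\ln(G/\omega)\rangle$. Together with (\ref{filter}) and
(\ref{jac}), this proves (\ref{key}).

We now restore the amplitudes and compare $\PP$ with $\QQ$. We may assume that
$\hh[S]>-\infty$. By (\ref{key}) and (\ref{ent}), the data in $[0,\ell)$ then
have a density $P_\ell$ with respect to $\prod dE_j\,da_j$, and
\[
-\E\ln P_\ell=h(\Z)+\ell\Lambda-d(\ell)\ge h(\Z)+\ell(\Lambda-d).
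\]
Let $\bar R$ be the function (\ref{R}) averaged over the common rotation, and
let $\bar\QQ$ be the corresponding average of $\QQ$. With
$\Sigma=\sum_{0\le E_j<\ell}a_ja_j^\dagger$ we have
\[
\bar R=\det K_G(\Z)\int_{U(M)}e^{-2\tr U\alpha U^\dagger\Sigma}\,dU .
\]
Restrict the integral to a small neighbourhood of $U_0$. For every
$\varepsilon>0$, minus its logarithm is then at most
$2\tr U_0\alpha U_0^\dagger\Sigma+\varepsilon\tr\Sigma+C_\varepsilon$. By
(\ref{MS}) the first term has mean $2\ell\tr\alpha\Gamma$. Elementary
integration gives
\[
\langle\ln\omega\rangle=2\ln2\pi-2\pi b,\qquad
\langle\ln2(\alpha_m+s)\rangle=\ln\frac{4\pi}{eT_m}+2\alpha_m\Gamma_m ,
\]
so that $\langle\ln(\omega/G)\rangle+2\tr\alpha\Gamma=\hh_*$. Consequently
(\ref{key}) becomes
\begin{equation}\label{key2}
\ell\,(\hh[S]-\hh_*)\le\E_\PP\ln\frac{\bar R}{P_\ell}+o(\ell).
\end{equation}

The function $\bar R$ is not a probability density. It is the density of the
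measure $\rho$ which assigns to a set $\mathcal A$ of finite configurations the
mean number of \emph{subsets} of a sample of $\bar\QQ$, restricted to
$[0,\ell)$, that belong to $\mathcal A$. If $\mathcal A$ is rotation invariant,
$\bar\QQ$ can be replaced by $\QQ$.

The number $\nu$ of points of $\QQ$ with $0\le E_j<\ell$ is a sum of independent
Bernoulli variables, whose means $\sigma_i$ are the eigenvalues of the
restricted kernel \cite{HKPV}. We have $\sum\sigma_i=\ell$. Since the full
kernel is a projection, $\sum\sigma_i(1-\sigma_i)$ is the integral of its
squared modulus with one argument inside the window and the other outside. By
translation invariance and dominated convergence this is $o(\ell)$. Therefore
\begin{equation}\label{mgf}
\ln\E\, e^{t\nu}=t\ell+o(\ell)\qquad\text{for every fixed }t .
\end{equation}
We also use the inequality of Pemantle and Peres \cite{PP}. Consider a
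determinantal process with a Hermitian kernel and a finite mean number $\ell$ of
points, and a function $\Psi$ that changes by at most $1$ when a point is added
or removed. Then
\begin{equation}\label{conc}
\mathrm{Prob}\,(|\Psi-\E\Psi|>t)\le5\exp\Big(-\frac{t^2}{16(t+2\ell)}\Big).
\end{equation}

Take $f$ as in (b), and put $\Delta=|\E_\PP f-\E_\QQ f|$. Let $\Phi$ be the
integral of the translates of $f$ over shifts in $[0,\ell-r]$. Inequality
(\ref{conc}) applies to $\Phi/r$. Let $\mathcal A$ consist of the configurations
that have at least $(1-\varepsilon)\ell$ points and satisfy
$|\Phi/\ell-\E_\PP f|\le\varepsilon$. Owing to its invariance, $f$ is a function
of $S$. Ergodicity therefore gives $\PP(\mathcal A)\to1$.

Let $\mathcal B$ be the event that a sample of $\QQ$ has a subset in
$\mathcal A$. On $\mathcal B$, either $\nu>(1+\varepsilon)\ell$, or the subset
is obtained by removing at most $2\varepsilon\ell$ points. By (\ref{mgf}) the
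probability of the first alternative decays faster than any exponential. The
second implies $|\Phi/\ell-\E_\PP f|\le(1+2r)\varepsilon$ for the whole sample.
By (\ref{conc}),
\[
\limsup_{\ell\to\infty}\ell^{-1}\ln\QQ(\mathcal B)
\le-\frac{[\Delta-(1+2r)\varepsilon]_+^2}{48r^2}.
\]
Give each subset of size $n$ the weight $x^n$, where $x>1$. This shows that
$\rho(\mathcal A)\le x^{-(1-\varepsilon)\ell}\,\E[(1+x)^\nu1_{\mathcal B}]$. The
Cauchy--Schwarz inequality and (\ref{mgf}) then give
\begin{equation}\label{rho}
\limsup_{\ell\to\infty}\ell^{-1}\ln\rho(\mathcal A)
\le\ln(1+x^{-1})+\varepsilon\ln x
-\frac{[\Delta-(1+2r)\varepsilon]_+^2}{96r^2}.
\end{equation}
The total mass of $\rho$ is $\E2^\nu\le e^\ell$. Jensen's inequality, applied on
$\mathcal A$ and on its complement, yields
\[
\E_\PP\ln(\bar R/P_\ell)\le\ln2+\PP(\mathcal A)\ln\rho(\mathcal A)
+[1-\PP(\mathcal A)]\,\ell .
\]
Insert this and (\ref{rho}) into (\ref{key2}). Let $\ell\to\infty$, then
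$\varepsilon\to0$, and finally $x\to\infty$. The result is (\ref{stab}), and the
choice $f=0$ gives (\ref{main}). If $\hh[S]=\hh_*$, the invariant laws $\PP$ and
$\bar\QQ$ agree on all invariant local functions, and hence $\PP=\bar\QQ$. We
note that (\ref{conc}), applied to arbitrary bounded local $f$, also shows that
$\QQ$ is ergodic.

Let us show that the equality $\PP=\bar\QQ$ determines the law of $S$ itself. We
first construct the product (\ref{prod}). Under $\QQ$, for a fixed vector $x$,
the sum $\sum_{0\le E_j<L}|x^\dagger a_j|^2$ is increasing in $L$ and has
variance $O(L)$. Chebyshev's inequality along $L=k^2$, the Borel--Cantelli lemma
and polarization give
\[
\sum_{0\le E_j<L}a_ja_j^\dagger=L\Gamma+O(L^{7/8})
\]
almost surely, and likewise on the negative axis. In particular
$y_j=O(|E_j|^{7/8})$.

Let $L\le L'\le2L$, $\im z\ge0$ and $|z|\le L/2$. Cut $[L,L')$ into
$O(L^{1/16})$ pieces of length at most $L^{15/16}$. Over a piece $[E,E')$ the
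product equals $(E'/E)^{2i\Gamma}+O(L^{-1/8}+L^{-17/16}|z|)$. All factors are
contractions, so the errors add, and
\[
\Pi_{[L,L')}(z)=(L'/L)^{2i\Gamma}+O(L^{-1/16}+|z|/L).
\]
For $[-L',-L)$ the same holds with the opposite sign in the exponent. Summing
the errors over dyadic intervals, we see that (\ref{prod}) converges, with error
$O(L^{-1/16}+|z|/L)$. The limit is unchanged by a fixed shift of the cutoffs.
Hence $\widehat S$ is stationary and ergodic. Taking $z=i\tau$ and $L=p\tau$,
and using (\ref{scal}) with $\Gamma'=\Gamma$, we get
$\widehat S(i\tau)\to\bar S$. Finally, the law of $\widehat S$ is invariant
under conjugation by unitary matrices commuting with $\Gamma$, because $\QQ$ is
invariant under them.

Suppose now that $S$ is admissible and $\PP=\bar\QQ$. On an extended probability
space we can choose the common rotation so that the data have the law $\QQ$. In
(\ref{fact}) with $I=[-L,L)$ we have $|\det S_\pm(i)|\to1$, since $\det S$ is a
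Blaschke product. By Montel's theorem and the maximum principle,
$S_-L^{-2i\Gamma}$ and $L^{2i\Gamma}S_+$ converge along a subsequence to
constant unitary matrices. Thus $S=U_1\widehat SU_2$, with $U_1$ and $U_2$
possibly random.

At $z=i\infty$ this reads $\bar S=U_1\bar SU_2$. By uniqueness of the polar
decomposition, $U_2=U_1^\dagger$ and $U_1$ commutes with $\Gamma$. Almost surely
the translates of $\widehat S$ are equidistributed according to the law of
$\widehat S$, in the compact space of contractive holomorphic functions. By the
invariance of that law, the same is true of the translates of
$S=U_1\widehat SU_1^\dagger$. As $S$ is stationary, it has the law of
$\widehat S$. We have proved that \emph{every admissible $S$ with
$\hh[S]=\hh_*$ has the law of $\widehat S$.}

To complete the proof of (a) and (c), it remains to show that $S^{\rm RM}$ is
admissible and that $\hh[S^{\rm RM}]\ge\hh_*$. We use the periodic model built
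from a unitary matrix, as in \cite{BFB}. Let $\mathcal U$ be Haar distributed in
$U(M+N)$, with an $M\times M$ corner $\mathcal U_{11}$, and put
\begin{equation}\label{SN}
S_N(z)=\mathcal U_{11}+\zeta\,\mathcal U_{12}(1-\zeta\,\mathcal U_{22})^{-1}
\mathcal U_{21},\qquad \zeta=e^{2\pi iz/N}.
\end{equation}
This function is stationary and has $N$ zeros per period. The numbers
$v_j=e^{2\pi iz_j/N}$ are the complex conjugates of the eigenvalues of
$\mathcal U_{22}$. Write $S_N$ as a product of $N$ elementary factors, ordered
by $E_j\in[-N/2,N/2)$ and normalized to $1$ at $z=N/2$, followed by a constant
unitary matrix. Then the directions of the factors are uniform, independent of
each other and independent of the zeros. The configuration $\{v_j\}$ has the
density \cite{ZS}
\begin{equation}\label{ZS}
\prod_{j<k}|v_j-v_k|^2\,\prod_{j=1}^N\frac{(1-|v_j|^2)^{M-1}}{\pi B(j,M)},
\end{equation}
where $B$ is the beta function.

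The statement about the directions follows from the partial Schur decomposition
\cite{EKS}. Let $e$ be a unit eigenvector of $\mathcal U_{22}$ with eigenvalue
$\bar v$, so that $\mathcal U(0,e)=(c,\bar ve)$ for some $c\in\mathbb C^M$. We
can write $\mathcal U=\mathcal V\,\mathcal U'$, where $\mathcal U'$ fixes $e$
and $\mathcal V$ acts only in the plane spanned by $c$ and $e$. The function
(\ref{SN}) of $\mathcal U$ is then an elementary factor, with zero $v$ and
direction $c$, times the function (\ref{SN}) of $\mathcal U'\in U(M+N-1)$. The
free phase in $\mathcal V$ fixes the normalization of this factor.

Apply the coarea formula to the equation $(1-ee^\dagger)\mathcal U_{22}e=0$ on
projective space. It shows that summing over the eigenvectors amounts to the
following: take $(c,\bar v)$ uniform on the unit sphere of $\mathbb C^{M+1}$,
take $\mathcal U'$ Haar distributed and independent of it, and insert a constant
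times $|\det(\mathcal U'_{22}-\bar v)|^2$. On the sphere the direction of $c$ is
uniform and independent of $v$, and $v$ has density proportional to
$(1-|v|^2)^{M-1}$. Iterating, and restricting to the chosen order of the zeros,
gives the assertion.

Now condition $\mathcal U$ on the event $\|\mathcal U_{11}-\bar S\|\le1/N$,
which preserves stationarity. The density of $\mathcal U_{11}$ is a polynomially
growing constant times
$\det(1-\mathcal U_{11}^\dagger\mathcal U_{11})^{N-M}$. The event therefore has
probability $(\det T)^Ne^{o(N)}$. Let $D_N$ be the relative entropy of the
conditioned zeros with respect to (\ref{ZS}). Let $D'_N$ be the mean relative
entropy of the conditioned directions, given the zeros, with respect to
$\prod du_j$. The chain rule gives
\begin{equation}\label{cost}
D_N+D'_N\le-N\ln\det T+o(N).
\end{equation}

The conditioned $S_N$ converges in law to $S^{\rm RM}$. To see this, put
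$A=\mathcal U_{11}$ and let $\iota$ be the inclusion of $\mathbb C^M$ in
$\mathbb C^N$. After a change of basis in $\mathbb C^N$,
\[
\mathcal U_{21}=\iota(1-A^\dagger A)^{1/2},\qquad
\mathcal U_{12}=(1-AA^\dagger)^{1/2}\iota^\dagger O,\qquad
\mathcal U_{22}=(1-\iota\iota^\dagger-\iota A^\dagger\iota^\dagger)\,O ,
\]
with $O$ Haar distributed in $U(N)$ and independent of $A$. The resolvent
identity turns (\ref{SN}) into
\[
S_N=A+(1-AA^\dagger)^{1/2}S_0(1+A^\dagger S_0)^{-1}(1-A^\dagger A)^{1/2},
\qquad S_0=\frac{\mathcal K_N-i\pi}{\mathcal K_N+i\pi},
\]
where
\[
\mathcal K_N(z)=i\pi\,\iota^\dagger\frac{1+\zeta O}{1-\zeta O}\,\iota
=\frac\pi N\sum_{j=1}^Nw_j^N(w_j^N)^\dagger\cot\frac{\pi(\lambda_j-z)}N .
\]
Here $e^{-2\pi i\lambda_j/N}$ are the eigenvalues of $O$. We may take
$w_j^N=(N^{-1}\sum_kw_kw_k^\dagger)^{-1/2}w_j$ with independent Gaussian $w_j$,
and the prefactor tends to $1$. The $\lambda_j$ are determinantal with unit
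density and converge to the sine-kernel process. For bounded $z$, the terms with
$L<|\lambda_j|\le N/2$, taken without the prefactor, have mean and variance
$O(1/L)$ uniformly in $N$. Hence $\mathcal K_N\to\mathcal K$ in law. At
$A=\bar S$ the displayed expression for $S_N$ reduces to (\ref{RM}).

By Hurwitz's theorem the zeros converge in compact subsets of the upper
half-plane. We must check that none are lost. Over a period,
$\sum y_j=-(N/2\pi)\ln|\det A|$. The mean width therefore tends to $\tr\Gamma$,
and the density of zeros with $y_j>1/\delta$ is $O(\delta)$.

Let $n_\delta$ count the zeros in a period with $y_j<\delta$. Under (\ref{ZS})
the $z_j$ are determinantal, with density at most $Cy^{M-1}$. It follows that
$\ln\E e^{tn_\delta}\le Ce^t\delta N$. By the entropy inequality and
(\ref{cost}), the conditioned mean of $n_\delta/N$ is at most
$C(1+e^t\delta)/t$. With $t=\ln(1/\delta)$ this tends to zero with $\delta$,
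uniformly in $N$.

Thus the finite configuration of zeros over any bounded interval converges in
law. By Fatou's lemma the limit has finite density. By the trace of (\ref{MS})
its mean width is $\tr\Gamma$, which is the limit of the mean widths. So the
sums $\sum y_j$ over a bounded interval are uniformly integrable. In view of the
bound on $n_\delta$, the numbers of zeros are uniformly integrable as well. We
conclude that $S^{\rm RM}$ has unit density and that
\begin{equation}\label{Lam}
\Lambda\ge\limsup_{N\to\infty}\Lambda_N ,
\end{equation}
where $\Lambda_N$ is defined for $S_N$ as in (\ref{ent}). The sequence
(\ref{X}) of $S_N$ also converges in law to that of $S^{\rm RM}$, because the
tails of the sums are uniformly small in mean.

The entropy of the samples of $S_N$ can be calculated. Put
$q_j=e^{-2\pi b/N}v_j$ and
\[
Y_k=\sum_{j=1}^N\ln\big(1-q_je^{-2\pi ik/N}\big),\qquad 0\le k<N .
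\]
By the product formula for the sine, $X_k=Y_{k+1}-2Y_k+Y_{k-1}$. The vector $Y$
determines the configuration $\{v_j\}$, since a polynomial of degree $N$ with
constant term $1$ is fixed by its values at the $N$th roots of unity. Expanding
the logarithm in powers of $q_j$ and folding the series modulo $N$, we find
\[
\Big|\det\frac{\partial Y}{\partial v}\Big|^2
=N^Ne^{-2\pi b(N+1)}\prod_{j<k}|v_j-v_k|^2\prod_j|1-q_j^N|^{-2}.
\]
In the density of $Y$, this Vandermonde factor cancels the one in (\ref{ZS}).
The logarithm of the last product has zero mean by stationarity. Furthermore,
$1-|v_j|^2\le4\pi y_j/N$ and
$\sum_j\ln B(j,M)=N\ln(M-1)!-M\ln N!+o(N)$. Stirling's formula now gives
\begin{equation}\label{hY}
\frac{h(Y)}N+\Lambda_N\ge
M\ln\frac e{4\pi}+2\ln2\pi-2\pi b-\frac{D_N}N+o(1).
\end{equation}

The map $Y\mapsto(Y_0,Y_1,X_1,\dots,X_{N-2})$ has unit determinant, and
$|Y_k|\le CN\ln N$. For fixed $L$, subadditivity and stationarity therefore give
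$h(Y)\le\lfloor(N-2)/L\rfloor\,h(X_1,\dots,X_L)+O(\ln N)$. The $X_k$ have
bounded first moments, so semicontinuity applies with
$q\propto\prod(1+|X_k|)^{-3}$. For $S^{\rm RM}$ we obtain
\begin{equation}\label{hD}
h_D\ge\limsup_{N\to\infty}h(Y)/N .
\end{equation}
By (\ref{cost}) and (\ref{hY}) the right-hand side is greater than $-\infty$.
Then (\ref{key}) shows that $\Z$ has a density. In particular the zeros are
simple, and $S^{\rm RM}$ is admissible.

It remains to treat the directions. Cut the period into blocks of length $\ell$,
and discard those within $\sqrt N$ of its ends. Take any sequence of the
remaining blocks, translated to $[0,\ell)$, and split $S_N$ into the factors to
the left of the block, inside it and to the right of it. By compactness these
three parts converge jointly in law along subsequences. The middle part tends to
a product of the form $\Pi_{[0,\ell)}$, because the normalization point recedes
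to infinity. The outer limits are contractive. They are inner, since the product
of all three is $S^{\rm RM}$, and their zeros lie on the correct sides.

By the uniqueness in (\ref{fact}), the data of the block, after a uniform common
rotation, converge in law to those of $S^{\rm RM}$. Such a rotation cannot
increase the relative entropy of the directions. Superadditivity over the blocks
and lower semicontinuity give $\liminf D'_N/N\ge d(\ell)/\ell$ for every $\ell$.
Hence
\begin{equation}\label{dd}
d\le\liminf_{N\to\infty}D'_N/N .
\end{equation}
Combining (\ref{cost})--(\ref{dd}), we arrive at $\hh[S^{\rm RM}]\ge\hh_*$. Thus
$S^{\rm RM}$ is a maximizer, its data have the law $\bar\QQ$, and it has the
same law as $\widehat S$. Statements (a), (b) and (c) are proved.

Let us see what the maximizer looks like. The determinant in (\ref{R}) does not
involve the directions. Given the resonances, the directions are therefore
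\emph{independent}, with densities proportional to
$\exp(-2y_j\,u^\dagger\alpha u)$. Integrate them out and substitute
$s=\pi(1+\lambda)$ and $\alpha_m=\pi(g_m-1)$. One finds that the zeros of
$\det S^{\rm RM}$ are determinantal with the kernel
\[
\pi\,F^{1/2}(y)F^{1/2}(y')\int_{-1}^1d\lambda\;e^{i\pi\lambda(z-\bar z')}
\prod_{m=1}^M(g_m+\lambda),\qquad
F(y)=\sum_{m=1}^M\frac{e^{-2\pi g_my}}{\prod_{l\ne m}(g_l-g_m)},
\]
where coinciding $g_m$ are understood as a limit. This is the kernel of
\cite{FK} in units of the mean spacing. The $g_m$ appear here as the Lagrange
multipliers of the constraint (\ref{MS}), and $F$ as the partition function of a
single decay amplitude.

Independence also lets one pass from the poles back to $S$. For equivalent
channels the directions are uniform and the factors $L^{\pm2i\Gamma}$ in
(\ref{prod}) cancel. Let $\chi$ be an irreducible character of $U(M)$, divided
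by its dimension. In the product $\Pi_I(E)\Pi_I(E')^\dagger$, average the
directions one at a time, starting from the middle. By Schur's lemma each
average is a scalar, and bounded convergence gives
\[
\E\,\chi\big(S^{\rm RM}(E)S^{\rm RM}(E')^\dagger\big)
=\E\prod_j\chi\big(\diag(e^{i\theta_j},1,\dots,1)\big),\qquad
e^{i\theta_j}=\frac{(E-z_j)(E'-\bar z_j)}{(E-\bar z_j)(E'-z_j)} .
\]
In this case the whole law of $S(E)S(E')^\dagger$ is expressed through
multiplicative statistics of the resonances.

To summarize, consider ergodic, unitary and causal scattering matrices with
simple resonances of a given density and a given optical matrix with $0<T_m<1$.
Maximizing the entropy (\ref{ent}) selects the law of the GUE model at all
energies jointly, and with it the repulsion of resonances. The theorem concerns
this particular entropy, for any $b>0$, and we make no claim about entropies
built from other observables. Ideal coupling is excluded; when $\bar S=0$, an
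extra factor $e^{icz}$ is seen neither by the resonances nor by the optical
matrix. Systems with time-reversal invariance require a different functional and
are not treated here.

\end{document}
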